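\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}_2^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}^n}
\newcommand{\dH}{d^{\textnormal{H}}}
\newcommand{\PUD}{\operatorname{PUD}}
\newcommand{\ML}{\operatorname{ML}}
\newcommand{\RLP}{R_{\textnormal{LP}}}
\newcommand{\mI}{\mathcal{I}}

\title[Decoding up to the Delsarte Bound]{Minimum Discrepancy and Decoding up to the Delsarte Bound on the Binary Asymmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

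\begin{abstract}
Cotardo and Ravagnani bounded the failure probability of maximum likelihood decoding on the binary asymmetric channel, with $0<p\le q<1/2$, using two minimum discrepancies and the weight distribution of a code. We prove a bound that uses the same data, holds for every binary code of every length, and is never weaker. For relative weights in a compact subset of $(0,1)$, it makes the average failure probability exponentially small whenever the mutual information at those weights exceeds the rate of Delsarte's constant-weight linear program. For constant-weight codes, and for all codes when $p=q$, we also show that every individual codeword is reliably decoded strictly beyond the Johnson threshold.
\end{abstract}

\maketitle

\section*{Introduction}

The binary asymmetric channel turns a $0$ into a $1$ with probability $p$, and a $1$ into a $0$ with probability $q\ge p$. It serves as a noise model for combinatorial neural codes~\cite{curto}, which are usually nonlinear and may have low weight. In~\cite{CR}, Cotardo and Ravagnani attach to a code $C$ its \textit{minimum discrepancy} $\delta(C)$ and its \textit{minimum symmetric discrepancy} $\hat\delta(C)$. Their Theorem~3.6 bounds the probability of unsuccessful decoding, $\PUD(C)$, in terms of either parameter and the weight distribution. Codes with optimal discrepancy were later constructed in~\cite{ZJF}. A bound on $\PUD(C)$ from much finer data, the distribution of both directed distances between codewords, is given in~\cite{WFTZ}.

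In this work we ask how much noise the minimum discrepancy is guaranteed to withstand. For $p=q$ and relative Hamming distance $\theta$, the bounds of~\cite{CR} stop at $p=\theta/2$. Decoding is in fact reliable up to the Johnson radius $(1-\sqrt{1-2\theta})/2$; see~\cite{TZ,PSW} for linear codes and~\cite{KH} for all codes. Kougang-Yombi and H\k{a}z{\l}a~\cite{KH} ask whether this radius can be exceeded over small alphabets, and exceed it for linear codes of large distance over fields with at least four elements. For binary codes, Alrabiah and Guruswami~\cite{AG} record it as the best general guarantee.

The work closest to our method is that of Ashikhmin, Barg and Litsyn~\cite{ABL}, who estimate distance distributions using polynomials of the kind introduced in~\cite{MRRW}. On the symmetric channel such estimates can be inserted into the bounds of~\cite{Pol,SF}, giving guarantees for the average error that are tied to those polynomials. In Euclidean space, Kominers bounds average kissing numbers using explicit Cohn--Elkies functions; see the account in~\cite[Remark~1.4]{Sal}. Our estimate involves the optimal value of the linear program, at finite length, and needs no explicit auxiliary function.

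\subsection*{Our contribution.}
We assume $0<p\le q<1/2$ throughout, and no code is assumed to be linear. We first show that, in a Hamming or Johnson space, the average number of other codewords within any given distance of a codeword is at most that of a random code whose size is the diameter times Delsarte's bound (Theorem~\ref{thm:dist}).

From this we derive our main result, Theorem~\ref{thm:main}. It bounds $\PUD(C)$ for every code, from the same data as~\cite[Theorem~3.6]{CR}, and implies both bounds given there. For constant-weight codes, and for all codes when $p=q$, we obtain the random coding union bound for a code of size at most $n(n+1)$ times Delsarte's bound (Corollary~\ref{cor:rcu}).

The last part of the paper concerns long codes. If the relative weights lie in a compact subset of $(0,1)$ on which the mutual information exceeds the Delsarte rate, then $\PUD(C)$ is exponentially small (Theorem~\ref{thm:thr}). This condition reaches strictly beyond the Johnson threshold for every channel and weight. For constant-weight codes, and for all codes when $p=q$, the Johnson threshold is also exceeded for the worst codeword (Theorem~\ref{thm:john}). This answers the binary case of the question in~\cite{KH}. Finally, for constant-weight codes we show that the information needed to guarantee decoding equals the best possible code rate up to a factor of at most~$2$. At fixed relative weight, this factor tends to $1$ at the Plotkin point (Theorem~\ref{thm:opt}). We do not determine the exact threshold.

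\section{Preliminaries and Notation}

Fix $0<p\le q<1/2$ and let $\gamma:=\log_{q/(1-p)}\big(p/(1-q)\big)\ge1$. Other logarithms are in base~$2$, and $h$ is the binary entropy function. We identify a binary vector $x$ with its support, so that $|x|$ is its weight. A \textbf{code} is a set $C\subseteq\F$ with $|C|\ge2$. It has $W_j$ words of weight $j$ and minimum Hamming distance $\dH(C)$.

\begin{definition}[\cite{CR}]
The \textbf{discrepancy} and the \textbf{symmetric discrepancy} are
\[
\delta(y,x):=\gamma|y\setminus x|+|x\setminus y|=\gamma|y|+|x|-(\gamma+1)|x\cap y|,\qquad
\hat\delta(y,x):=\delta(y,x)-(\gamma-1)|y|.
\]
Their minima over ordered pairs of distinct codewords are $\delta(C)$ and $\hat\delta(C)$.
\end{definition}

By~\cite[Lemma~1.4]{CR}, the probability of receiving $y$ when $x$ is sent is
\[
\PP(y\mid x)=\Big(\frac q{1-p}\Big)^{\delta(y,x)}(1-q)^{|y|}(1-p)^{n-|y|}.
\]
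The decoder $\ML_C$ returns the codeword $x$ that maximizes this number, equivalently minimizes $\delta(y,x)$, and fails if there is a tie. We write $\PUD(C)$ for the average, and $\PUD_{\max}(C)$ for the maximum, over $x\in C$ of $\sum_{y:\,\ML_C(y)\ne x}\PP(y\mid x)$.

\begin{notation}
For $0\le j\le n$ put
\[
\Delta_j:=\max\{\delta(C),\ \hat\delta(C)+(\gamma-1)j\},\qquad e_j:=\lceil\Delta_j/(\gamma+1)\rceil .
\]
Both are positive and nondecreasing in $j$. Distinct codewords satisfy $\delta(x,x')\ge\Delta_{|x|}$.
\end{notation}

\begin{remark}\label{rem:CR}
Let $x\in C$ be uniform and let $y$ be the channel output. The two bounds of \cite[Theorem~3.6]{CR} are the probabilities of the events
\[
2\delta(y,x)\ge\delta(C)+(\gamma-1)(|y|-|x|)\qquad\text{and}\qquad 2\delta(y,x)\ge\hat\delta(C)+(\gamma-1)|y|.
\]
Since $2\delta(y,x)=(\gamma+1)\dH(y,x)+(\gamma-1)(|y|-|x|)$, the intersection of these events is $\dH(y,x)\ge e_{|x|}$. Hence both bounds are at least $\Pr[\dH(y,x)\ge e_{|x|}]$.
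\end{remark}

We next recall Delsarte's linear program~\cite{Del}.

\begin{notation}
The letter $X$ denotes either $\F$ with the distance $\partial=\dH$, or the \textbf{Johnson space} $J(n,w)$ of words of weight $w$ with the distance $\partial=\dH/2$. Its diameter $D$ is $n$ or $\min\{w,n-w\}$, respectively. A sphere of radius $k$ has $v_k$ points, and $\beta_k:=(v_0+\dots+v_k)/|X|$. For a nonempty $C\subseteq X$, let $A_k(x)$ be the number of words of $C$ at distance $k$ from $x$, and let $A_k$ be its average over $x\in C$.
\end{notation}

\begin{definition}
A function $f:\{0,\dots,D\}\to\R$ is \textbf{positive definite} on $X$ if the matrix $(f(\partial(x,x')))_{x,x'\in X}$ is positive semidefinite. It is \textbf{$e$-feasible} if moreover $f\ge0$, $f(0)=1$, and $f(k)=0$ for $0<k<e$. We let
\[
L(X,e):=\max\Big\{\sum_{k=0}^Dv_kf(k)\ :\ f\text{ is $e$-feasible}\Big\},\qquad \Lambda(X,e):=D\,(L(X,e)-1).
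\]
\end{definition}

If distinct words of $C\subseteq X$ are at distance at least $e$, then $f(k)=A_k/v_k$ is $e$-feasible. Indeed, its matrix is a positive multiple of the average of $\mathbf 1_C\mathbf 1_C^{\top}$ over the isometries of $X$. This gives \textbf{Delsarte's bound} $|C|\le L(X,e)$.

We use the following classical description; see~\cite{Del,DL}. Write $(z)_s=z(z+1)\cdots(z+s-1)$. The normalized Krawtchouk and Hahn polynomials, for $\F$ and $J(n,w)$ respectively, are
\begin{equation}\label{eq:zonal}
\varphi_l(k)=\sum_{s=0}^l\frac{(-l)_s(-k)_s\,2^s}{(-n)_s\,s!},\qquad
\varphi_l(k)=\sum_{s=0}^l\frac{(-l)_s(l-n-1)_s(-k)_s}{(-w)_s(w-n)_s\,s!}.
\end{equation}
Every $f$ has a unique expansion $f=\sum_{l=0}^Dc_l\varphi_l$, in which $\varphi_0=1$ and $c_0=\sum_kv_kf(k)/|X|$. The function $f$ is positive definite if and only if all the $c_l$ are nonnegative.

\section{Distance Distributions}

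In this section we show that Delsarte's bound controls the number of codewords at every distance. The idea is that a feasible function which is large at one radius can be turned into a feasible function which is large at all greater radii.

\begin{theorem}\label{thm:dist}
Let $C\subseteq X$ be a nonempty set whose distinct words are at distance at least~$e$. Then
\[
\sum_{k=1}^D\frac{A_k}{\beta_k}\le\Lambda(X,e).
\]
In particular, $A_1+\dots+A_k\le\Lambda(X,e)\,\beta_k$ for all $k$.
\end{theorem}

The proof uses a discrete form of Matheron's \textit{descente} and \textit{mont\'ee}, which pass between dimensions by differentiating and integrating; see~\cite{BzC} for spheres. For $D\ge1$, let $X^-:=\mathbb F_2^{n-1}$ if $X=\F$, and $X^-:=J(n-2,w-1)$ if $X=J(n,w)$. This space has diameter $D-1$. Put $\nabla f(k):=f(k)-f(k+1)$ for $0\le k\le D-1$.

\begin{lemma}\label{lem:diff}
A function $f$ is positive definite on $X$ if and only if $\sum_kv_kf(k)\ge0$ and $\nabla f$ is positive definite on $X^-$.
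\end{lemma}

\begin{proof}
Let $\varphi^-_l$ be the polynomials~\eqref{eq:zonal} of $X^-$. For $s\ge1$ we have $(-k)_s-(-k-1)_s=s(-k)_{s-1}$ and $(z)_s=z(z+1)_{s-1}$. Applying these identities term by term gives, for $1\le l\le D$,
\[
\nabla\varphi_l=\frac{2l}{n}\,\varphi^-_{l-1}\quad\text{on }\F,\qquad
\nabla\varphi_l=\frac{l(n+1-l)}{w(n-w)}\,\varphi^-_{l-1}\quad\text{on }J(n,w).
\]
The constants are positive and $\nabla\varphi_0=0$. So $\nabla f$ is positive definite exactly when $c_1,\dots,c_D\ge0$. The other condition says that $c_0\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
We may assume $D\ge1$. Let $f(k):=A_k/v_k$ and define
\[
F(k):=\frac1D\sum_{r=1}^Df(\min\{k,r\}).
\]
We claim that $F$ is $e$-feasible. Clearly $F\ge0$, $F(0)=1$, and $F(k)=0$ for $0<k<e$. Only the terms with $r>k$ contribute to $\nabla F(k)$, so
\[
\nabla F(k)=\frac{D-k}{D}\,\nabla f(k).
\]
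The function $\nabla f$ is positive definite on $X^-$ by Lemma~\ref{lem:diff}. So is $k\mapsto D-k$. Indeed, for two words of $X^-$ at distance $k$, the number $D-1-k$ counts their agreeing coordinates in the Hamming case. In the Johnson case it counts their common ones if $D=w$, and their common zeros otherwise. Each count defines a Gram matrix. By the Schur product theorem, $\nabla F$ is positive definite on $X^-$. Since $F\ge0$, Lemma~\ref{lem:diff} proves the claim.

Keeping only the terms with $r\le k$ in $F(k)$, we obtain
\[
\Lambda(X,e)\ge D\sum_{k=1}^Dv_kF(k)\ge\sum_{r=1}^D\frac{A_r}{v_r}\sum_{k\ge r}v_k .
\]
With $a=\sum_{k<r}v_k$ and $b=\sum_{k>r}v_k$ we have $(v_r+a)(v_r+b)\ge v_r(v_r+a+b)=v_r|X|$. Thus $\sum_{k\ge r}v_k\ge v_r/\beta_r$, which gives the first inequality. The second follows because $\beta_k$ increases with~$k$.
\end{proof}

\begin{remark}
The factor $D$ in $\Lambda$ cannot be replaced by $o(D)$ in general. For $C=X=\F$ and $e=1$, each term with $k\le n/3$ is at least $2^{n-1}$, while $L(X,1)=2^n$.
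\end{remark}

\section{Unsuccessful Decoding}

In this section we prove the main bound and compare it with random coding. As in the bound of Poltyrev~\cite{Pol}, we apply the union bound separately to each type of noise. Codewords of different weights are handled by padding them into a common Johnson space.

\begin{notation}
If $|x|=j$, the number of words $y$ with $|y|=i$ and $|y\cap x|=a$, and the probability of receiving each of them, are
\[
\lambda(i,j,a):=\binom ja\binom{n-j}{i-a},\qquad \pi(i,j,a):=(1-q)^aq^{j-a}p^{i-a}(1-p)^{n-j-i+a}.
\]
Sums over $a$ are restricted to $\lambda(i,j,a)>0$. For $0\le j,j'\le n$ let
\[
X_{jj'}:=J(n+|j-j'|,\max\{j,j'\}),\qquad \Lambda_{jj'}:=\Lambda(X_{jj'},e_{\min\{j,j'\}}).
\]
Take $x,x'\in\F$ of weights $j,j'$, and let $m=|x\cap x'|$. Write $\beta(x,x')$ for the number $\beta_k$ of $X_{jj'}$ at $k=\max\{j,j'\}-m$. The number of $y$ with $|y|=i$, $|y\cap x|=a$ and $\delta(y,x')\le\delta(y,x)$ is
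\[
\mu(i,a,x,x'):=\sum_{\substack{u,v\ge0\\(\gamma+1)(u+v-a)\ge j'-j}}\binom mu\binom{j-m}{a-u}\binom{j'-m}{v}\binom{n-j-j'+m}{i-a-v}.
\]
Call the pair \textbf{admissible} if $\delta(x,x')\ge\Delta_j$ and $\delta(x',x)\ge\Delta_{j'}$. Finally, let
\[
M(i,a,j,j'):=\max\ \beta(x,x')\,\mu(i,a,x,x'),
\]
the maximum being over admissible pairs of weights $j,j'$, with $M=0$ if there are none.
\end{notation}

The last maximum is effectively over the single integer $m$. Both $M$ and $\Lambda_{jj'}$ depend on the code only through $n$, $\delta(C)$ and $\hat\delta(C)$.

\begin{lemma}\label{lem:pad}
Let $C_j$ be the set of codewords of weight $j$. For all $j,j'$ we have
\[
\sum_{\substack{x\in C_j,\ x'\in C_{j'}\\ x\ne x'}}\frac1{\beta(x,x')}\le\frac{W_j+W_{j'}}2\,\Lambda_{jj'} .
\]
\end{lemma}

\begin{proof}
Assume both sets are nonempty. Append $|j-j'|$ ones to the lighter words of $C_j\cup C_{j'}$, and $|j-j'|$ zeros to the heavier ones. This gives a subset of $X_{jj'}$. The images of distinct words $x,x'$ are at distance
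\[
\max\{|x\setminus x'|,|x'\setminus x|\}\ge\frac{\delta(x,x')}{\gamma+1}\ge\frac{\Delta_{\min\{j,j'\}}}{\gamma+1}.
\]
So Theorem~\ref{thm:dist} applies with $e=e_{\min\{j,j'\}}$. For $j=j'$ it is the assertion. For $j\ne j'$ the subset has $W_j+W_{j'}$ words, and its distance distribution counts each pair of our sum in both orders.
\end{proof}

We can now state the main result. The set $T$ in it specifies which codeword weights are compared when a word of a given weight is received.

\begin{theorem}\label{thm:main}
Let $C\subseteq\F$ be a code and let $T\subseteq\{0,\dots,n\}^2$. Then
\begin{align*}
\PUD(C)\le{}&\frac2{|C|}\sum_{(i,j)\notin T}\sum_a\pi(i,j,a)\,W_j\,\lambda(i,j,a)\\
&+\frac1{|C|}\sum_{(i,j)\in T}\sum_a\pi(i,j,a)\min\bigg\{W_j\,\lambda(i,j,a),\sum_{j':\,(i,j')\in T}\frac{W_j+W_{j'}}2\,\Lambda_{jj'}\,M(i,a,j,j')\bigg\}.
\end{align*}
For $T=\{(i,j):W_j>0\}$, the right-hand side is at most each bound of~\cite[Theorem~3.6]{CR}.
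\end{theorem}

\begin{proof}
Fix $y$ and let $S:=\{x\in C:(|y|,|x|)\in T\}$. Call $x\in S$ \textit{contested} if another element of $S$ has likelihood at least $\PP(y\mid x)$. At most one element of $S$ is uncontested. If such an element is not $\ML_C(y)$, then some codeword outside $S$ is at least as likely. Hence
\[
\sum_{x\in C,\ x\ne\ML_C(y)}\PP(y\mid x)\le2\sum_{x\in C\setminus S}\PP(y\mid x)+\sum_{x\text{ contested}}\PP(y\mid x).
\]
Sum over $y$ and divide by $|C|$. The first term on the right gives the first line of the bound.

For the second term, fix $(i,j)\in T$ and $a$. We count the pairs $(x,y)$ with $|x|=j$, $|y|=i$ and $|x\cap y|=a$ in which $x$ is contested. There are at most $W_j\lambda(i,j,a)$ of them. There are also at most
\[
\sum_{j':\,(i,j')\in T}\ \sum_{\substack{x\in C_j,\ x'\in C_{j'}\\x\ne x'}}\mu(i,a,x,x').
\]
Distinct codewords form an admissible pair, so $\mu(i,a,x,x')\le M(i,a,j,j')/\beta(x,x')$. Lemma~\ref{lem:pad} now gives the second line.

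For the last assertion, let $(x,x')$ be admissible with $|x|=j$. The difference $\delta(y,x')-\delta(y,x)$ is at least $\Delta_j$ at $y=x$, and changes by at most $\gamma+1$ when one coordinate of $y$ is flipped. It is therefore positive if $\dH(y,x)<e_j$. Thus $M(i,a,j,j')=0$ whenever $i+j-2a<e_j$. For the stated $T$ the first line vanishes, and the second is at most $\Pr[\dH(y,x)\ge e_{|x|}]$. We conclude by Remark~\ref{rem:CR}.
\end{proof}

To estimate $M$ we use a standard reflection argument.

\begin{notation}
Let
\[
Q_{n,w}(i,a):=\binom ni^{-1}\sum_{b\ge a}\binom wb\binom{n-w}{i-b}.
\]
This is the probability that words of weights $i$ and $w$ share at least $a$ ones, when either is fixed and the other is uniform.
\end{notation}

\begin{lemma}\label{lem:refl}
Let $x,x'\in X$ be at distance $k$.
\begin{enumerate}
\item For $X=J(n,w)$, let $\Gamma(k)$ count the words $y$ of weight $i$ with $|y\cap x|\ge a$ and $|y\cap x'|\ge a$. Then $\Gamma$ is nonincreasing and $\beta_k\Gamma(k)\le\binom niQ_{n,w}(i,a)^2$.
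\item For $X=\F$, let $\Gamma(k)$ count the words $y$ within distance $t$ of both $x$ and $x'$. Then $\Gamma$ is nonincreasing and $\beta_k\Gamma(k)\le2^n\beta_t^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $\chi_x(y)$ be the indicator of $|y\cap x|\ge a$ on words of weight $i$. For $k\ge1$ choose $s\in x\setminus x'$ and $s'\in x'\setminus x$, and let $\tau$ exchange these coordinates. The word $x'':=\tau x'$ is at distance $k-1$ from $x$, and $\chi_{x'}(y)=\chi_{x''}(\tau y)$. Pairing $y$ with $\tau y$ gives
\[
\Gamma(k-1)-\Gamma(k)=\sum_{y:\ s\in y,\ s'\notin y}\big(\chi_x(y)-\chi_x(\tau y)\big)\big(\chi_{x''}(y)-\chi_{x''}(\tau y)\big).
\]
Both factors are nonnegative, since $x$ and $x''$ contain $s$ and omit $s'$. So $\Gamma$ is nonincreasing, and
\[
\beta_k\Gamma(k)\le\frac1{|X|}\sum_{l=0}^Dv_l\Gamma(l)=\sum_y\chi_x(y)\,\frac1{|X|}\sum_{z\in X}\chi_z(y)=\binom niQ_{n,w}(i,a)^2 .
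\]
For (2), let $\chi_x$ be the indicator of the ball of radius $t$, and let $\tau$ flip a coordinate where $x$ and $x'$ differ. The same two displays apply, with the first sum over the $y$ that agree with $x$ in this coordinate and with final value $2^n\beta_t^2$.
\end{proof}

\begin{corollary}\label{cor:rcu}
Let $C\subseteq\F$ be a code.
\begin{enumerate}
\item If $C$ has constant weight $w$ and $\Lambda=\Lambda(J(n,w),\delta(C)/(\gamma+1))$, then
\[
\PUD(C)\le\sum_{i,a}\pi(i,w,a)\lambda(i,w,a)\min\{1,\ (n+1)\Lambda\,Q_{n,w}(i,a)\}.
\]
\item If $p=q$ and $\Lambda=\Lambda(\F,\dH(C))$, then
\[
\PUD(C)\le\sum_{t=0}^n\binom ntp^t(1-p)^{n-t}\min\{1,\ (n+1)\Lambda\,\beta_t\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (1) we have $e_w=\delta(C)/(\gamma+1)=\dH(C)/2$. By Theorem~\ref{thm:main} with $T=\{0,\dots,n\}\times\{w\}$, it suffices to show $M\le(n+1)\lambda Q$, where we omit the arguments. The sequence $b\mapsto\lambda(i,w,b)$ is log-concave, hence unimodal. If $a$ is at or beyond a mode, then $\binom niQ\le(n+1)\lambda$, and Lemma~\ref{lem:refl} gives $M\le\binom niQ^2\le(n+1)\lambda Q$. Otherwise $Q\ge1/(n+1)$, and $M\le\lambda$ suffices.

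For (2), fix $t$. For $x,x'$ at distance $k$, let $\mu_k$ count the $y$ with $\dH(y,x')\le\dH(y,x)=t$. Then $\beta_k\mu_k\le(n+1)\binom nt\beta_t$. This follows from Lemma~\ref{lem:refl} if $t\le n/2$, and from $\mu_k\le\binom nt$ and $\beta_t\ge1/2$ otherwise. On average over the codewords, the number of error patterns of weight $t$ that cause a failure is at most $\min\{\binom nt,\sum_{k\ge1}A_k\mu_k\}$. Now apply Theorem~\ref{thm:dist}.
\end{proof}

\begin{remark}
Both right-hand sides are the random coding union bound of~\cite{PPV} for independent uniform codewords in $X$, evaluated at the code size $1+(n+1)\Lambda\le n(n+1)L(X,e)$. So these codes attain the random coding error exponent at the rate of Delsarte's bound.
\end{remark}

\section{Thresholds}

We now let $n$ tend to infinity, possibly along a subsequence, with $p$ and $q$ fixed. We first derive the threshold given by Theorem~\ref{thm:main}. We then compare it with the Johnson threshold and with a converse. We freely use the standard entropy estimates for the number of words of a given joint type.

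\begin{notation}
For $0<\alpha<1$ let
\[
\omega(\alpha):=\alpha(1-q)+(1-\alpha)p,\qquad \mI(\alpha):=h(\omega(\alpha))-\alpha h(q)-(1-\alpha)h(p).
\]
Thus $\mI(\alpha)>0$ is the mutual information of the channel when the input is $1$ with probability~$\alpha$. The \textbf{Delsarte rate} $\RLP(\alpha,\theta)$ is the supremum of $\limsup\frac1n\log L(J(n,w),e)$ over all sequences with $w/n\to\alpha$ and $\liminf2e/n\ge\theta$.
\end{notation}

\begin{lemma}\label{lem:typ}
Suppose $j/n\to\alpha\in(0,1)$, $w/n\to\alpha$, $i/n\to\omega(\alpha)$, $a/n\to(1-q)\alpha$ and $0\le r=o(n)$. Then
\[
\pi(i,j,a)\binom{n+r}i=2^{n\mI(\alpha)+o(n)},\qquad Q_{n+r,w}(i,a-r)\le2^{-n\mI(\alpha)+o(n)} .
\]
\end{lemma}

\begin{proof}
Put $E=\alpha h(q)+(1-\alpha)h(p)$. The definition gives $\pi(i,j,a)=2^{-nE+o(n)}$, whence the first estimate. The summands defining $Q$ have their mode at $n\alpha\,\omega(\alpha)+o(n)$. This is below $a-r$ for large $n$, because $\omega(\alpha)<1-q$. So the first summand is the largest one, and it equals $2^{nE+o(n)}$.
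\end{proof}

\begin{theorem}\label{thm:thr}
Let $K\subset(0,1)$ be compact, let $d\ge0$ and $\hat d\in\R$, and put
\[
\theta(\alpha):=\frac{2\max\{d,\ \hat d+(\gamma-1)\alpha\}}{\gamma+1}.
\]
Suppose that $\RLP(\alpha,\theta(\alpha))<\mI(\alpha)$ for all $\alpha\in K$. Then there is $c>0$ such that, for all large $n$, every code $C\subseteq\F$ with $\delta(C)\ge dn$ and $\hat\delta(C)\ge\hat dn$ satisfies
\[
\PUD(C)\le2^{-cn}+\frac2{|C|}\sum_{j:\ j/n\notin K}W_j .
\]
\end{theorem}

\begin{proof}
For $\varepsilon>0$ we apply Theorem~\ref{thm:main} with
\[
T=\{(i,j):j/n\in K,\ |i-n\,\omega(j/n)|\le\varepsilon n\}.
\]
By Hoeffding's inequality, the first line of the bound is at most $4\exp(-2\varepsilon^2n)$ plus the last term of the statement. Likewise, the terms of the second line with $|a-(1-q)j|>\varepsilon n$ contribute at most $2\exp(-2\varepsilon^2n)$. The remaining terms contribute at most $(n+1)^4$ times the maximum of
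\begin{equation}\label{eq:prod}
\pi(i,j,a)\,\Lambda_{jj'}\,M(i,a,j,j')
\end{equation}
over $(i,j),(i,j')\in T$ and $|a-(1-q)j|\le\varepsilon n$. It suffices to find $\varepsilon$ for which this maximum is at most $2^{-\varepsilon n}$, for all large $n$ and all codes in question.

Suppose there is none. Then~\eqref{eq:prod} is at least $2^{-o(n)}$ along some sequence with $\varepsilon\to0$ and $n\to\infty$. We may assume $j/n\to\alpha\in K$. Put $w=\max\{j,j'\}$ and $r=|j-j'|$. Since $r\le2\varepsilon n/(1-p-q)$, the hypotheses of Lemma~\ref{lem:typ} hold, and
\[
\Lambda_{jj'}\le2^{n\RLP(\alpha,\theta(\alpha))+o(n)}.
\]
Every $y$ counted by $\mu(i,a,x,x')$ shares at least $a-r$ ones with each of $x$ and $x'$. Pad $x,x'$ as in Lemma~\ref{lem:pad} and append $r$ zeros to $y$. Lemma~\ref{lem:refl} in $X_{jj'}$ then gives
\[
M(i,a,j,j')\le\binom{n+r}iQ_{n+r,w}(i,a-r)^2 .
\]
By Lemma~\ref{lem:typ}, the product~\eqref{eq:prod} is at most $2^{n(\RLP(\alpha,\theta(\alpha))-\mI(\alpha))+o(n)}$, a contradiction.
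\end{proof}

\begin{remark}\label{rem:mrrw}
Every upper bound on Delsarte's program can be used here. Moreover, $L(J(n,w),e)\le L(\F,2e)$. To see this, extend a feasible matrix by zeros and average it over the isometries of $\F$, which preserves its trace and the sum of its entries. The first bound of~\cite{MRRW} therefore gives
\[
\RLP(\alpha,\theta)\le h\big(1/2-\sqrt{\theta(1-\theta)}\big)\qquad(0<\theta\le1/2).
\]
The recent stronger Delsarte certificates discussed in~\cite{Barg,Sal} apply in the same way.
\end{remark}

We next describe the Johnson threshold of the asymmetric channel.

\begin{definition}
For $\omega,u_0,u_1\in(0,1)$ let
\[
\Theta(\omega,u_0,u_1):=2\omega u_1(1-u_1)+2(1-\omega)u_0(1-u_0).
\]
The \textbf{Johnson threshold} $\theta_J(\alpha)$ is the value of $\Theta$ at
\begin{equation}\label{eq:post}
\omega=\omega(\alpha),\qquad u_0=\frac{\alpha q}{1-\omega},\qquad u_1=\frac{\alpha(1-q)}{\omega}.
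\end{equation}
An \textbf{$(\alpha,\theta)$-sequence} is a sequence of codes $C\subseteq J(n,w)$ with $w/n\to\alpha$ and $\liminf\dH(C)/n\ge\theta$.
\end{definition}

The number $\theta_J(\alpha)$ is the mean relative distance between two inputs that are jointly typical with a given output. Johnson's averaging argument bounds the number of such codewords when $\theta>\theta_J(\alpha)$. For $p=q$ we have $\theta_J(1/2)=2p(1-p)$, which corresponds to the usual Johnson radius.

\begin{theorem}\label{thm:john}
\begin{enumerate}
\item For every $\alpha\in(0,1)$ there is $\theta\in(0,\theta_J(\alpha))$ such that $\RLP(\alpha,\theta)<\mI(\alpha)$, and such that $\PUD_{\max}(C)\to0$ for every $(\alpha,\theta)$-sequence.
\item For every $\theta\in(0,1/2)$ there is $p^*>(1-\sqrt{1-2\theta})/2$ such that, if $p=q<p^*$, then $\PUD_{\max}(C)\to0$ for every sequence of codes $C\subseteq\F$ with $\dH(C)\ge\theta n$.
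\end{enumerate}
\end{theorem}

The proof uses the theorem of Kabatiansky and Levenshtein~\cite{KL} in the following form. For $0<s<1$ let $u=((1-s^2)^{-1/2}-1)/2$ and $\kappa(s):=(1+u)\log(1+u)-u\log u$. There are polynomials $g_n$ such that $g_n\le0$ on $[-1,s]$, the kernel $g_n(\langle\xi,\xi'\rangle)-1$ is positive semidefinite on the unit sphere of $\R^n$, and $g_n(1)\le2^{n\kappa(s)+o(n)}$. We set $\kappa(s):=0$ for $s\le0$. Then $\kappa$ is continuous and $\kappa(s)=o(s)$ as $s\to0$.

The next lemma is an instance of the Bassalygo--Elias argument and of Rodemich's version of it for linear programs; see~\cite{CZ,DL}.

\begin{lemma}\label{lem:shell}
Let $\omega,u_0,u_1\in(0,1)$ and $\theta>0$. Put $\alpha=\omega u_1+(1-\omega)u_0$ and $\kappa_0=\kappa(1-\theta/\Theta(\omega,u_0,u_1))$. Consider sets $B=\{x\in J(n,w):|x\cap y|=a\}$ with $w/n\to\alpha$, $|y|/n\to\omega$ and $a/n\to\omega u_1$. Then $|C\cap B|\le2^{n\kappa_0+o(n)}$ for every $(\alpha,\theta)$-sequence, and
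\begin{equation}\label{eq:shell}
\RLP(\alpha,\theta)\le h(\alpha)-\omega h(u_1)-(1-\omega)h(u_0)+\kappa_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\liminf2e/n\ge\theta$ and fix $s$ with $\max\{0,1-\theta/\Theta\}<s<1$. In $\R^n$, all points of $B$ lie at the same distance $\varrho$ from the centroid $z$ of $B$, and $2\varrho^2/n\to\Theta$. The unit vectors $\xi_x=(x-z)/\varrho$ have inner products $1-\dH(x,x')/(2\varrho^2)$. For large $n$ these are at most $s$ whenever $\partial(x,x')\ge e$.

Let $G$ be a positive semidefinite matrix on $B$ with nonnegative entries, vanishing when $0<\partial(x,x')<e$. Then
\[
\sum_{x,x'}G(x,x')\le\sum_{x,x'}G(x,x')\,g_n(\langle\xi_x,\xi_{x'}\rangle)\le g_n(1)\operatorname{tr}G .
\]
Taking $G=\mathbf 1_{C\cap B}\mathbf 1_{C\cap B}^\top$ gives $|C\cap B|\le g_n(1)$. Next take $G=f(\partial(\cdot,\cdot))$ for an optimal $e$-feasible $f$ on $X=J(n,w)$. Since $f-L(X,e)/|X|$ is positive definite, the left-hand side is at least $|B|^2L(X,e)/|X|$. So $L(X,e)\le g_n(1)|X|/|B|$. Sets $B$ as in the statement exist whenever $w/n\to\alpha$, and $\frac1n\log|B|\to\omega h(u_1)+(1-\omega)h(u_0)$. Letting $s$ decrease gives both claims.
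\end{proof}

We also need a bound for a single codeword $x\in C\subseteq J(n,w)$, where $w/n\to\alpha$. Call $(i,a)$ \textit{central} if $i$ and $a$ are within $n^{2/3}$ of the expectations of $|y|$ and $|y\cap x|$. By Hoeffding's inequality and the union bound,
\begin{equation}\label{eq:single}
\PUD_{\max}(C)\le o(1)+\max_{x\in C}\sum_{(i,a)\text{ central}}\pi(i,w,a)\sum_{k\ge1}A_k(x)\,\Gamma(k),
\end{equation}
with $\Gamma$ as in Lemma~\ref{lem:refl}(1). By Lemmas~\ref{lem:refl} and~\ref{lem:typ}, this tends to $0$ if, for some $R'<\mI(\alpha)$,
\begin{equation}\label{eq:local}
A_k(x)\le2^{nR'+o(n)}\beta_k\qquad\text{uniformly in $x\in C$ and $k\ge1$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:john}]
(1) Take $\omega,u_0,u_1$ from~\eqref{eq:post}, so that $0<u_0<\alpha<u_1<1$. Write $\mI=\mI(\alpha)$, which also equals $h(\alpha)-\omega h(u_1)-(1-\omega)h(u_0)$. Let
\[
u_b(t):=\alpha+t(u_b-\alpha),\qquad \sigma^2:=\omega(u_1-\alpha)^2+(1-\omega)(u_0-\alpha)^2>0 .
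\]
Then $\Theta_t:=\Theta(\omega,u_0(t),u_1(t))=2\alpha(1-\alpha)-2t^2\sigma^2$, and $\Theta_1=\theta_J(\alpha)$. For $0\le t\le1$, concavity gives
\begin{equation}\label{eq:conc}
\omega h(u_1(t))+(1-\omega)h(u_0(t))\ge h(\alpha)-t\,\mI .
\end{equation}
By~\eqref{eq:shell}, we have $\RLP(\alpha,\theta)\le R':=t\,\mI+\kappa(1-\theta/\Theta_t)$.

Fix $t_1>1$ with $u_0(t_1),u_1(t_1)\in(0,1)$. At $\theta=\Theta_1$ we have $R'=\mI-(1-t)\mI+o(1-t)$ as $t\uparrow1$. So we can choose $t<1$ with $tt_1>1$, and then a positive $\theta<\Theta_1$, such that
\[
R'<\mI\qquad\text{and}\qquad\theta>2\alpha(1-\alpha)-2tt_1\sigma^2 .
\]
This proves the first claim.

It remains to verify~\eqref{eq:local}. Passing to subsequences, we may assume $2k/n\to\tau\ge\theta$. If $\tau\ge2\alpha(1-\alpha)$, then $\beta_k=2^{-o(n)}$, and Delsarte's bound $|C|\le2^{nR'+o(n)}$ suffices. Otherwise $\tau=2\alpha(1-\alpha)-2tt'\sigma^2$ for some $t'\in(0,t_1)$. Let $Z$ be a random bit of mean $\omega$. Given $Z$, let $U,U'$ be independent bits of means $u_Z(t')$ and $u_Z(t)$. Then $U,U'$ both have mean $\alpha$, and $\Pr[U\ne U']=\tau$.

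Let $S$ be the sphere of radius $k$ about $x$ in $X=J(n,w)$, and pick $x'\in S$. The joint type of $(x,x')$ tends to the law of $(U,U')$. So we can choose $y$ such that the joint type of $(y,x,x')$ tends to the law of $(Z,U,U')$. Let $B=\{z\in X:|z\cap y|=|x'\cap y|\}$. Every word having the same joint type with $(y,x)$ as $x'$ lies in $B\cap S$. Since $H(U'\mid Z,U)=H(U'\mid Z)$, inequality~\eqref{eq:conc} gives
\[
|B\cap S|\ge|X|\,2^{-nt\mI-o(n)} .
\]
The coordinate permutations $g$ that fix $x$ act transitively on $S$. Averaging over them and using Lemma~\ref{lem:shell}, we find
\[
A_k(x)\,\frac{|B\cap S|}{v_k}\le\max_g|gC\cap B|\le2^{n\kappa(1-\theta/\Theta_t)+o(n)} .
\]
As $v_k/|X|\le\beta_k$, this proves~\eqref{eq:local}.

(2) Let $p_0=(1-\sqrt{1-2\theta})/2$, so that $\theta=2p_0(1-p_0)>p_0$. Since $\kappa(s)=o(s)$, there is $p'\in(p_0,\theta)$ with
\[
R':=1-h(p')+\kappa\Big(1-\frac{\theta}{2p'(1-p')}\Big)<1-h(p_0).
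\]
Define $p^*\in(p_0,1/2)$ by $1-h(p^*)=R'$. Taking $u_0=p'$ and $u_1=1-p'$ in~\eqref{eq:shell} gives $\RLP(\tau,\theta)\le R'+h(\tau)-1$ for $\theta\le\tau\le1/2$. After translating $x$ to $0$, this proves~\eqref{eq:local} in $X=\F$ for $k\le n/2$. Some translate of $C$ has at least $|C|/(n+1)$ words of weight $\lfloor n/2\rfloor$. Hence $|C|\le2^{nR'+o(n)}$, which covers $k>n/2$.

With probability $1-o(1)$ the number $t$ of errors is within $n^{2/3}$ of $pn$. By Lemma~\ref{lem:refl}(2), each such $t$ contributes at most
\[
p^t(1-p)^{n-t}\,2^{nR'+o(n)}\,2^n\beta_t^2=2^{n(R'-1+h(p))+o(n)}
\]
to the failure probability of $x$. This is exponentially small for $p<p^*$.
\end{proof}

Our last result compares the decoding threshold with the best possible rate of a code. Let $R(\alpha,\theta)$ be the supremum of $\limsup\frac1n\log|C|$ over all $(\alpha,\theta)$-sequences.

\begin{theorem}\label{thm:opt}
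Let $0<\alpha<1$ and $\theta=2\alpha(1-\alpha)(1-\rho)$, where $0<\rho<1$. Put $\alpha_0=\min\{\alpha,1-\alpha\}$ and $R=R(\alpha,\theta)$.
\begin{enumerate}
\item If $\mI(\alpha)<R$, then $\PUD(C)\to1$ for some $(\alpha,\theta)$-sequence.
\item If $\mI(\alpha)>\min\big\{2,\ 1+\frac{2\rho}{(1-\rho)\alpha_0}\big\}\,R$, then $\PUD_{\max}(C)\to0$ for every $(\alpha,\theta)$-sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\mI=\mI(\alpha)$. Part (1) is the usual strong converse. Each $y$ is decoded to at most one codeword, so Lemma~\ref{lem:typ} gives
\[
1-\PUD(C)\le o(1)+\frac1{|C|}\sum_{(i,a)\text{ central}}\binom ni\pi(i,w,a)=o(1)+\frac{2^{n\mI+o(n)}}{|C|}.
\]
Now take a sequence whose rate tends to a limit larger than $\mI$.

For (2), choose $e\le\dH(C)/2$ with $2e/n\to\theta$. The greedy construction gives a code of distance $e$ in $J(n,w)$ with at least $1/\beta_e$ words. Hence both $|C|$ and $1/\beta_e$ are at most $2^{nR+o(n)}$. Since $A_k(x)\le|C|\beta_k/\beta_e$ for $k\ge1$, condition~\eqref{eq:local} holds with $R'=2R$. This gives the factor~$2$.

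For the other factor we use $\sum_{k\ge1}A_k(x)\Gamma(k)\le|C|\,\Gamma(e)$ in~\eqref{eq:single}. Consider any sequence of central $(i,a)$, and a most frequent joint type of $(y,x,x')$ among the $y$ counted by $\Gamma(e)$. Along a subsequence it tends to the law of some bits $(Z,U,U')$. With $J:=I(Z;U,U')$ we have $\Gamma(e)\le\binom ni2^{-nJ+o(n)}$, and so
\begin{equation}\label{eq:last}
\pi(i,w,a)\,|C|\,\Gamma(e)\le2^{n(R+\mI-J)+o(n)} .
\end{equation}
For fixed marginals, $I(Z;U)$ is convex in $\Pr[Z=U=1]$ and vanishes at $\alpha\,\omega(\alpha)$. Here $\Pr[Z=U=1]\ge(1-q)\alpha$, so $I(Z;U)\ge\mI$. Likewise $I(Z;U')\ge\mI$.

The law of $(U,U')$ can be generated from a bit $V$ of mean $\rho$ as follows. Given $V$, both bits have mean $\alpha$; they are equal if $V=1$ and independent if $V=0$. Take $Z$ conditionally independent of $V$ given $(U,U')$, and put $J_1=I(Z;U\mid V=1)$. Then
\[
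2\mI\le I(Z;U\mid V)+I(Z;U'\mid V)\le I(Z;U,U'\mid V)+\rho J_1\le J+\rho J_1 .
\]
The first step holds because each of $U,U'$ is independent of $V$. The second uses their independence given $V=0$, and the third uses the conditional independence of $Z$ and $V$.

The law of $(U,U')$ is pointwise at least $\nu:=\rho+(1-\rho)\alpha_0$ times its law given $V=1$. Mutual information is concave and nonnegative in the input law, so $J\ge\nu J_1$. Therefore $J-\mI\ge\mI(\nu-\rho)/(\nu+\rho)$. Since $(\nu+\rho)/(\nu-\rho)$ is the second factor in the statement, the exponent in~\eqref{eq:last} is bounded above by a negative constant.
\end{proof}

\begin{example}
Consider long constant-weight codes with $\alpha=1/2$, and let $\theta$ be the limit of $\dH(C)/n=2\delta(C)/((\gamma+1)n)$. By Remark~\ref{rem:CR}, both bounds of~\cite{CR} tend to $1$ if $\theta<p+q$. The fifth column below follows from Theorem~\ref{thm:thr} and Remark~\ref{rem:mrrw}. The last follows from Theorem~\ref{thm:opt}(1) and the Gilbert--Varshamov bound $R(1/2,\theta)\ge1-h(\theta)$.
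\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(p,q)$ & $\mI(1/2)$ & $p+q$ & $\theta_J(1/2)$ & $\PUD\to0$ for all codes & no guarantee possible\\
\hline
$(0.1,\,0.3)$ & $\approx0.2958$ & $0.4$ & $0.3125$ & $\theta\ge0.278$ & from $\theta\ge0.19$\\
\hline
$(0.3,\,0.4)$ & $\approx0.0667$ & $0.7$ & $\approx0.4545$ & $\theta\ge0.412$ & from $\theta\ge0.34$\\
\hline
\end{tabular}
\end{center}
\end{example}

\section{Conclusions}

We showed that the two minimum discrepancies and the weight distribution guarantee reliable decoding, on average, up to the Delsarte rate. The main tool was a finite-length inequality between the distance distribution of an arbitrary code and the value of Delsarte's program. For constant-weight codes, and on the symmetric channel, we also passed the Johnson threshold for every codeword.

By Theorem~\ref{thm:opt}(1), lowering $\RLP$ in the guarantee for all $(\alpha,\theta)$-sequences and all channels would require a rate bound stronger than Delsarte's. It remains open whether $\mI(\alpha)>R(\alpha,\theta)$ always suffices for the average error, and whether the Delsarte threshold holds for the worst codeword.

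\end{document}
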